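# Stalling and cycling of the simplex method for average-cost MDPs with a fixed failure probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the standard linear program for a finite average-cost Markov Decision Process (MDP) in which every action leads to one distinguished state with probability at least $\gamma$. Simple policy iteration, which implements the simplex method with Dantzig's entering rule, is known to be strongly polynomial for fixed $\gamma$. We show that this guarantee depends on how ties in the ratio test are broken. For every $\gamma\in(0,1)$, Dantzig's rule started from a policy can make exponentially many pivots at one nonoptimal vertex, if ties are broken by least index or by the lexicographic rule attached to the initial basis. If the largest pivot element is preferred, the method started from a policy is strongly polynomial for $\gamma>1/2$ and can cycle for every $\gamma<1/2$.

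*Keywords:* Markov Decision Process; Average cost; Simplex method; Degeneracy; Lower bound

## 1. Introduction

Simple policy iteration for a finite Markov Decision Process (MDP) is commonly identified with the simplex method under Dantzig's rule. Ye [15] proved that this method is strongly polynomial for a fixed discount factor, and Scherrer [14] sharpened the bound. Feinberg & Huang [6] studied average-cost MDPs in which every action leads to a distinguished state with probability at least $\gamma$. In replacement and maintenance models, $\gamma$ is a failure probability. Using a reduction due to Ross [13], they proved that Howard's and simple policy iteration are strongly polynomial for fixed $\gamma$. They also pointed out that the latter corresponds to Dantzig's rule for the average-cost linear program. Related results for MDPs with bounded hitting times appear in [1,7].

Hardness results for Dantzig's rule on MDPs were obtained by Fearnley & Savani [5] and Disser & Mosis [4]. Zhong & Ye [16] showed that Howard's algorithm is exponential even on deterministic MDPs. In these constructions there is no discounting, or the discount factor tends to one. The example of Melekopoglou & Condon [12] allows a fixed discount factor, but it concerns a different entering rule.

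Ye's linear program is nondegenerate. The average-cost program is degenerate whenever some policy has a transient state, such as a level of wear that is never reached because the machine is replaced earlier. The ratio test may then have ties, and policy iteration breaks them in one particular way. A general-purpose simplex method uses other rules and may move to bases that do not represent policies. The upper bounds above do not cover such runs. Neither does the bound of Kitahara & Mizuno [10], which counts distinct vertices rather than pivots.

In this note, we examine how far the result of [6] extends from policy iteration to the simplex method. Under the least-index rule and the lexicographic rule attached to the initial basis, it fails for every $\gamma<1$. Under the largest-pivot rule, it holds for $\gamma>1/2$ and fails for $\gamma<1/2$. To our knowledge, these are the first superpolynomial lower bounds for Dantzig's entering rule on MDPs with a fixed failure probability or discount factor.

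Stalling and cycling are classical phenomena for general linear programs; see [2,3]. Our binary counter is a variant of the Klee–Minty construction [11], and our cycle is that of Hall & McKinnon [8]. The contribution is to produce them from a policy under the assumption of [6], and to locate the failure probability at which this becomes possible.

## 2. Definitions

Consider an MDP with a finite state space $I$, finite action sets $A(i)$, costs $c(i,a)$, and transition probabilities $p(j|i,a)$. Let $m=|I|$ and $n=\sum_i|A(i)|$. A *policy* $\phi$ selects an action $\phi(i)\in A(i)$ at each state. Fix $\gamma\in(0,1)$.

**Assumption 1.** There is a state $i^*$ such that $p(i^*|i,a)\ge\gamma$ for all $i\in I$ and $a\in A(i)$.

*Linear program.* Under Assumption 1, the minimal average cost is the value of the program [6,9]
$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,a}c(i,a)x_{i,a}\\
\text{subject to}\quad&\sum_a x_{j,a}-\sum_{i,a}p(j|i,a)x_{i,a}=0,\qquad j\ne i^*,\\
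&\sum_{i,a}x_{i,a}=1,\qquad x\ge0.
\end{aligned}\tag{1}
$$
The balance equation for $i^*$ is redundant and has been omitted. Each policy $\phi$ defines a feasible *policy basis* $\{x_{i,\phi(i)}:i\in I\}$, whose objective value is the average cost $v^\phi$.

*Simplex method.* Fix a basis, and increase one nonbasic variable $e$ while the others stay at zero. The *entry* $d_f(e)$ is the rate at which a basic variable $f$ decreases. The *reduced cost* $\bar c(e)$ is the rate at which the objective increases. A pivot from a feasible basis proceeds as follows.

1. Stop if no reduced cost is negative. Otherwise, select an entering variable $e$ with $\bar c(e)<0$. *Dantzig's rule* selects one with the smallest reduced cost.
2. Among the basic variables $f$ with $d_f(e)>0$, call *eligible* those that minimize the value of $f$ divided by $d_f(e)$.
3. Replace an eligible variable by $e$.

At the basis of a policy $\phi$ with relative value function $b^\phi$,
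$$\bar c(x_{i,a})=c(i,a)+\sum_jp(j|i,a)b^\phi(j)-v^\phi-b^\phi(i).$$
Thus simple policy iteration selects $x_{i,a}$ by Dantzig's rule and always removes $x_{i,\phi(i)}$.

*Threshold rules.* Number the variables and fix $\theta\in[0,1]$. Let $D$ be the largest entry of an eligible variable. The *$\theta$-threshold rule* removes the eligible variable of least index among those with $d_f(e)\ge\theta D$. For $\theta=0$ this is the *least-index rule*. For $\theta=1$ it is the *largest-pivot rule*, which is favored in practice for numerical stability [8].

*Lexicographic rule.* Order the variables of the initial basis as $f_1,\dots,f_m$. Solve the equality constraints for these variables, and add $\xi^t$ to the expression for $f_t$. For all sufficiently small $\xi>0$, the perturbed program is nondegenerate, and its ratio test selects an eligible variable that does not depend on $\xi$; see [2, Chapter 3]. Throughout this note, the *lexicographic rule* removes this variable.

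## 3. The simplex method for average-cost MDPs

In the following theorems, all MDPs satisfy Assumption 1 with the given $\gamma$, and the simplex method is applied to (1).

**Theorem 1.** *Let $\gamma\in(0,1)$, and let $k\ge2$ be an integer.*

(i) *There are an MDP with $k+2$ states and $3k+3$ actions, and a nonoptimal policy, from whose basis Dantzig's rule makes at least $2^k-1$ pivots without leaving the initial vertex. This happens under the least-index rule for a suitable numbering, and under the lexicographic rule for a suitable ordering.*

(ii) *For each fixed $\alpha\in(0,1)$, there is an MDP with $O(k\log k)$ states and actions for which the same conclusion holds under the lexicographic rule for at least a fraction $1-\alpha$ of all orderings.*

**Theorem 2.** *Let $\gamma\in(0,1)$ and $\theta\in[0,1]$. Consider the simplex method with Dantzig's rule and the $\theta$-threshold rule, started from a policy basis.*

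(i) *If $\gamma>1/(1+\theta)$, then for every MDP and every numbering the method coincides with simple policy iteration. It terminates after $O(m(n-m)\log(2m))$ pivots and is strongly polynomial.*

(ii) *If $\gamma<1/(1+\theta)$, then for some MDP, numbering, and initial policy, the method cycles at a nonoptimal vertex. For $\theta=0$, four states suffice. For $\theta=1$, the example cycles under every numbering.*

The next theorem concerns arbitrary entering rules. Consider a nondegenerate linear program with a bounded feasible set,
$$\text{minimize } c^Tx\quad\text{subject to}\quad Mx+s=\rho,\quad x,s\ge0,\tag{2}$$
where $M$ is an $r\times q$ matrix and $\rho>0$.

**Theorem 3.** *Fix $\gamma,\alpha\in(0,1)$. For every such program (2), there are an MDP with $O(r\log(2r))$ states and $O(q+r\log(2r))$ actions, and an initial policy basis, such that the following holds under the lexicographic rule for at least a fraction $1-\alpha$ of all orderings. The first pivot is forced. After it, the possible pivot sequences correspond one-to-one to those of (2) started from the basis $s$. The reduced costs of $x$ are preserved, and those of $s$ are multiplied by a positive constant.*

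Consequently, an entering rule that needs polynomially many pivots on (1) for all lexicographic orderings, even for the single value $\gamma=0.99$, would give a rule with polynomially many pivots for all programs (2). In Theorem 3, unlike Theorem 1, the initial vertex is optimal, and the pivots are spent on certifying this.

We remark that these difficulties disappear if the zero right-hand sides in (1) are replaced by small positive numbers. Every feasible basis is then a policy basis, as can be seen from (3) below. Our results do not cover the boundary case $\gamma=1/(1+\theta)$, or rules that break each tie at random.

## 4. Ross's reduction and proof of Theorem 2(i)

As in [6,13], let $\beta=1-\gamma$ and $\tilde p(j|i,a)=\big(p(j|i,a)-\gamma\mathbf 1\{j=i^*\}\big)/\beta$. The equations in (1) are equivalent to
$$\sum_ax_{j,a}-\beta\sum_{i,a}\tilde p(j|i,a)x_{i,a}=\gamma\mathbf 1\{j=i^*\},\qquad j\in I.\tag{3}$$
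Indeed, the equations for $j\ne i^*$ are unchanged, and the sum of all equations in (3) is $\gamma$ times the last equation in (1). Up to scaling, (3) describes the discounted program with the single initial state $i^*$, so our theorems also apply to that program.

**Lemma 4.** *Let $x_{i,a}$ enter the basis of a policy $\phi$, and let $d_j$ be the entry of $x_{j,\phi(j)}$. Then $x_{i,\phi(i)}$ is eligible, and $d_j\le(\beta/\gamma)d_i$ for all $j\ne i$.*

**Proof.** Let $\tilde P$ be the matrix with entries $\tilde p(j|l,\phi(l))$, and let $N=\sum_{t\ge0}\beta^t\tilde P^t$. By (3),
$$d_j=N(i,j)-\beta\sum_l\tilde p(l|i,a)N(l,j).$$
Let $\tau\ge0$ be the first time that the chain $\tilde P$ is at $i$. Counting only the visits to $j$ from time $\tau$ on gives $N(l,j)\ge\mathbb E_l[\beta^\tau]N(i,j)$, with equality for $j=i$. Set
$$\kappa=1-\beta\sum_l\tilde p(l|i,a)\,\mathbb E_l[\beta^\tau]\ge\gamma.$$
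Then $d_i=\kappa N(i,i)\ge\kappa$, while $d_j\le\kappa N(i,j)\le\kappa\beta/\gamma$ for $j\ne i$.

Replacing $x_{i,\phi(i)}$ by $x_{i,a}$ gives a policy basis, which is feasible. Since $d_i>0$, the variable $x_{i,\phi(i)}$ attains the minimum ratio. $\square$

**Proof of Theorem 2(i).** Here $\beta/\gamma<\theta$. By Lemma 4, $x_{i,\phi(i)}$ is the only eligible variable that passes the threshold. Hence the method coincides with simple policy iteration. By [6, Theorem 1], that algorithm is strongly polynomial and takes $O(m(n-m)\gamma^{-1}\log(m^2\gamma^{-1}))$ iterations. It remains to observe that $\gamma>1/2$. $\square$

## 5. MDPs with a prescribed tableau

Let $M$ be a nonzero $r\times q$ matrix with columns $M_l$ and largest absolute entry $\|M\|$. Let $c\in\mathbb R^q$, $h\in\mathbb R^r$, and $\varepsilon=(1-\gamma)/(2r\|M\|)$. Define the MDP $\mathcal M(M,c,h)$ with states $i^*,o,1,\dots,r$ as follows. Actions are named after their variables in (1), and all unspecified probability goes to $i^*$.

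- The state $i^*$ has one action $x_*$, with cost $0$.
- Each state $j=1,\dots,r$ has one action $s_j$, with cost $h_j/\varepsilon$.
- The state $o$ has actions $u,x_1,\dots,x_q$, with costs $0,c_1,\dots,c_q$. The action $u$ leads to $j=1,\dots,r$ with probability $\varepsilon\|M\|$, and $x_l$ leads to $j$ with probability $\varepsilon(\|M\|-M_{jl})$.

Assumption 1 holds by the choice of $\varepsilon$. The initial policy selects $u$. Solved for its basis, the equations in (1) are
$$u=-\sum_lx_l,\qquad s=-\varepsilon Mx,\qquad x_*=1+\varepsilon\sum_j(Mx)_j.\tag{4}$$

Consider a basis consisting of $x_*$, $u$, and a set $J$ of $r$ other variables. In its basic solution, $x_*=1$ and all other variables vanish. Hence every basic variable other than $x_*$ with a positive entry is eligible, and if there is one, then $x_*$ is not eligible. Since $x_*$ and $u$ have zero costs,
$$\bar c(x_l)=c_l-y^TM_l,\qquad\bar c(s_j)=(h_j-y_j)/\varepsilon,\tag{5}$$
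where $y\in\mathbb R^r$ is determined by the condition that $\bar c$ vanishes on $J$.

The state $i^*$ is absorbing in this MDP. The following lemma adds a profitable way to leave it.

**Lemma 5.** *Let Assumption 1 hold. Suppose that $i^*$ has a single action $x_*$, which is absorbing and has cost $0$, and let $o\ne i^*$. One can add an action at $i^*$ that leads to $o$ with positive probability, preserving Assumption 1, so that:*

(i) *Dantzig's choice is unchanged at every basis of the original program that contains $x_*$ and has a negative reduced cost;*

(ii) *no policy of the original MDP remains optimal.*

**Proof.** Choose $\mu>0$ such that every negative reduced cost at every basis of the original program is at most $-\mu$. Let the new action have cost $-\mu/2$ and lead to $o$ with probability $\delta$, and otherwise to $i^*$.

If $\delta=0$, its column equals that of $x_*$, so its reduced cost is $-\mu/2$ at every original basis containing $x_*$. This reduced cost is affine in $\delta$. For a small $\delta\in(0,1-\gamma]$, it therefore lies in $(-\mu,0)$ at all these bases. This proves (i).

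At an original policy basis, Lemma 4 allows the new variable to replace $x_*$. Since $x_*=1$, this pivot strictly decreases the objective, which proves (ii). $\square$

For rational data, Cramer's rule shows that $\mu$ and $\delta$ can be chosen with polynomial bit-size. By Lemma 5, it suffices to construct the runs in Theorems 1 and 2(ii) for MDPs in which $i^*$ is absorbing, with $x_*$ remaining basic. After the new action is added, every state in these examples is reachable from every other state.

## 6. Proofs of Theorems 1 and 3

**Proof of Theorem 1(i).** Let $M$ have $k$ rows and $2k$ columns, with variables $x_j^+,x_j^-$, $j=1,\dots,k$, and
$$(Mx)_j=x_j^++x_j^-+2(x_{j-1}^+-x_{j-1}^-),$$
where $x_0^\pm=0$. Let $h_j=2^{k-j}$. The cost of $x_k^\pm$ is $\mp1$, and the other components of $c$ are zero. Consider $\mathcal M(M,c,h)$. Together with the action from Lemma 5, it has $k+2$ states and $3k+3$ actions.

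Call $\{s_j,x_j^+,x_j^-\}$ *level* $j$. Call a basis *regular* if it consists of $x_*$, $u$, and one variable from each level. The initial basis is regular. We first show that, when $x_j^\pm$ enters a regular basis, both rules remove the basic variable of level $j$.

For the least-index rule, number the variables level by level, starting from level $1$, and put $u$ and $x_*$ last. The equations $s=-\varepsilon Mx$ are triangular. They show that the basic variables of levels below $j$ have zero entries, while that of level $j$ has entry $1$ or $\varepsilon$. Hence the latter leaves.

For the lexicographic rule, use the ordering $x_*,u,s_k,\dots,s_1$. The perturbed equations for $s$ are
$$s_j/\varepsilon+x_j^++x_j^-=\rho_j-2(x_{j-1}^+-x_{j-1}^-),\qquad j=1,\dots,k,\tag{6}$$
where $\rho_j=\xi^{k+3-j}/\varepsilon$. Denote the left-hand side by $S_j$. Whenever $\rho_1>0$ and $\rho_j\ge4\rho_{j-1}$ for $j\ge2$, every nonnegative solution of (6) satisfies
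$$0<S_j<2\rho_j,\qquad j=1,\dots,k.\tag{7}$$
Indeed, $S_1=\rho_1$, and by induction $|S_j-\rho_j|\le2S_{j-1}<4\rho_{j-1}\le\rho_j$. Thus $x_j^\pm=O(\xi^3)$, so $u=\xi^2-O(\xi^3)>0$ and $x_*>0$. Every feasible basis of the perturbed program is therefore regular, and the claim follows.

It remains to follow Dantzig's rule. At a regular basis, write $y_j=\sigma_jh_j$ in (5), and set $\sigma_{k+1}=1$. Then
$$\bar c(s_j)=h_j(1-\sigma_j)/\varepsilon,\qquad\bar c(x_j^\pm)=-h_j(\sigma_j\pm\sigma_{j+1}).\tag{8}$$
Hence $\sigma_j=1$ if $s_j$ is basic, and $\sigma_j=\mp\sigma_{j+1}$ if $x_j^\pm$ is basic. In particular, every $\sigma_j$ is $1$ or $-1$, and $\bar c(s_j)\ge0$.

If $\sigma_j=-1$, level $j$ has no negative reduced cost. If $\sigma_j=1$, it has exactly one, equal to $-2h_j$. Dantzig's rule therefore pivots at the least $j$ with $\sigma_j=1$.

This pivot changes $\sigma_j$ to $-1$ and preserves the signs above level $j$. Each level $l<j$ had $\sigma_l=-1$, so its basic variable is $x_l^+$ or $x_l^-$. Its sign therefore changes together with $\sigma_{l+1}$. Consequently, each pivot decreases
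$$\sum_{j\le k:\ \sigma_j=1}2^{j-1}$$
by exactly one. Initially this sum is $2^k-1$, and a negative reduced cost exists as long as it is positive. Lemma 5 completes the proof. $\square$

**Proof of Theorem 3.** Choose $G>\max_l|c_l|$. Introduce one more variable $w$, and write $t=w-G\sum_lx_l$. Set
$$K_0=\lceil3/\alpha\rceil,\qquad K_1=\lceil K_0^2\ln(rK_0)\rceil.$$
Form a matrix acting on $(w,x)$ that has $K_0$ copies of the row representing $t$, called row $0$, and $K_1$ copies of the row representing $(Mx)_j-\rho_jt$ for each $j=1,\dots,r$. Give $w$ the cost $-1$ and $x_l$ the cost $c_l+G$. Apply the construction of Section 5 with $h=0$. The MDP has the stated size, and its objective is $c^Tx-t$.

Given an ordering of the initial basis, let $s_j$ denote the last of the variables belonging to the copies of row $j$, where $j=0,\dots,r$. Call the ordering *good* if $u$ precedes $s_0$ and $s_0$ precedes $s_1,\dots,s_r$.

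Generate a uniformly random ordering by sorting independent uniform ranks in $[0,1]$. If it is not good, one of the following events occurs:

- $u$ follows all copies of row $0$;
- some copy of row $0$ has rank above $1-K_0^{-2}$;
- some row $j\ge1$ has no copy with rank above $1-K_0^{-2}$.

Their probabilities are at most $1/(K_0+1)$, $1/K_0$, and $re^{-K_1/K_0^2}\le1/K_0$. Thus at least a fraction $1-\alpha$ of the orderings are good.

Fix a good ordering. Let $\xi_u$ and $\xi_j$ be the perturbations of $u$ and $s_j$. Then $\xi_0=o(\xi_u)$ and $\xi_j=o(\xi_0)$ for $j\ge1$, as $\xi\to0$. In the perturbed program, each other copy of row $j$ exceeds $s_j$ by a positive constant, so it is always basic. The remaining equations, apart from that for $x_*$, are
$$u+w+\sum_lx_l=\xi_u,\qquad s_0+\varepsilon t=\xi_0,\qquad(Mx)_j+\frac{s_j}\varepsilon=\rho_jt+\frac{\xi_j}\varepsilon.\tag{9}$$
For small $\xi$, every feasible point satisfies $t\le\xi_0/\varepsilon$ and $Mx\le2\xi_0\rho/\varepsilon$. Since (2) has a bounded feasible set, $x$ and $w$ are $O(\xi_0)$. Hence $u$ and $x_*$ are positive and always basic.

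Initially, only $w$ has a negative reduced cost. By (9), it replaces $s_0$. As long as $s_0$ is nonbasic, $t=\xi_0/\varepsilon$ and $w\ge t>0$. Dividing the last equations in (9) by $t$ then gives the constraints of (2) for the variables $x/t$ and $s/(\varepsilon t)$, with right-hand side $\rho+o(1)$. By nondegeneracy, these constraints have the same feasible bases and the same leaving variables as (2). The reduced costs of $x$ agree with those in (2), and those of $s_1,\dots,s_r$ are multiplied by $1/\varepsilon$.

Finally, let $\zeta$ be the objective value of the current basis in (2). This value starts at zero and decreases. Increasing $s_0$ decreases $t$ at the rate $1/\varepsilon$, so (9) gives $\bar c(s_0)=(1-\zeta)/\varepsilon>0$. Thus $s_0$ never reenters. $\square$

**Proof of Theorem 1(ii).** Take $M,c,h$ from the proof of (i), and let $\rho_j=4^j$. Consider the constraints of (2) with the objective $c^Tx+h^Ts$. Substituting $s=\rho-Mx$ brings the objective to the form in (2), up to a constant, without changing any reduced cost.

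By (7) with $\varepsilon=1$, this program is bounded and nondegenerate, and each feasible basis has one variable from each level. Its reduced costs are given by (8) with $\varepsilon=1$, so Dantzig's rule makes $2^k-1$ pivots. The reduced costs of $s$ are never negative, so multiplying them by a positive constant does not affect the run. Now apply Theorem 3 and Lemma 5. $\square$

## 7. Cycling and proof of Theorem 2(ii)

Let
$$M=\begin{pmatrix}0.4&0.2&-1.4&-0.2&1&0\\-7.8&-1.4&7.8&0.4&0&1\end{pmatrix},\qquad c=(-2.3,\,-2.15,\,13.55,\,0.4,\,0,\,0)^T.$$
These are the data of Hall & McKinnon [8], written for minimization. We add $h=(2.4,2.45)^T$, which leads the method from the initial policy into their cycle. Table 1 is computed from (4) and (5).

**Table 1.** Two initial pivots and a cycle of length six. The last line is followed by the third.

| $J$ | $y^T$ | $\bar c(x_1),\dots,\bar c(x_6)$ | Enters | Entries on $J$ | Leaves |
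|---|---|---|---|---|---|
| $s_1,s_2$ | $(2.4,\,2.45)$ | $15.85,\ 0.8,\ -2.2,\ -0.1,\ -2.4,\ -2.45$ | $x_6$ | $0,\ \varepsilon$ | $s_2$ |
| $s_1,x_6$ | $(2.4,\,0)$ | $-3.26,\ -2.63,\ 16.91,\ 0.88,\ -2.4,\ 0$ | $x_1$ | $0.4\varepsilon,\ -7.8$ | $s_1$ |
| $x_1,x_6$ | $(-5.75,\,0)$ | $0,\ -1,\ 5.5,\ -0.75,\ 5.75,\ 0$ | $x_2$ | $0.5,\ 2.5$ | $x_6$ |
| $x_1,x_2$ | $(-13.55,\,-0.4)$ | $0,\ 0,\ -2.3,\ -2.15,\ 13.55,\ 0.4$ | $x_3$ | $0.4,\ -7.8$ | $x_1$ |
| $x_3,x_2$ | $(-5.5,\,0.75)$ | $5.75,\ 0,\ 0,\ -1,\ 5.5,\ -0.75$ | $x_4$ | $0.5,\ 2.5$ | $x_2$ |
| $x_3,x_4$ | $(2.3,\,2.15)$ | $13.55,\ 0.4,\ 0,\ 0,\ -2.3,\ -2.15$ | $x_5$ | $0.4,\ -7.8$ | $x_3$ |
| $x_5,x_4$ | $(0,\,1)$ | $5.5,\ -0.75,\ 5.75,\ 0,\ 0,\ -1$ | $x_6$ | $0.5,\ 2.5$ | $x_4$ |
| $x_5,x_6$ | $(0,\,0)$ | $-2.3,\ -2.15,\ 13.55,\ 0.4,\ 0,\ 0$ | $x_1$ | $0.4,\ -7.8$ | $x_5$ |

In every line $y\le h$, so the reduced costs of $s_1,s_2$ are nonnegative. The indicated entering variable is therefore the unique choice of Dantzig's rule. Number the variables in the order
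$$s_1,\ s_2,\ x_2,\ x_4,\ x_6,\ x_1,\ x_3,\ x_5.\tag{10}$$
Among the variables of $J$ with positive entries, the indicated leaving variable has both the least index and the strictly largest entry.

**Proof of Theorem 2(ii).** If $\theta=0$, take the four-state MDP $\mathcal M(M,c,h)$ and number $u$ and $x_*$ after the variables in (10). The method follows Table 1, and Lemma 5 applies.

Let $\theta>0$. The entry of $u$ may now be so large that the pivots in Table 1 fail the threshold test. We therefore spread this entry over many basic variables. Set
$$\varepsilon=\frac{1-(1+\theta)\gamma}{25}>0,\qquad K=\lfloor22/\varepsilon\rfloor+1,\qquad\lambda=\varepsilon/K,$$
and
$$P_{tl}=\theta\gamma\big(\lambda+\mathbf 1\{l=t\}-\lambda\mathbf 1\{l=t+1\}\big),\qquad t,l=1,\dots,K.$$

The states are $i^*,o,1,2,\omega_1,\dots,\omega_K$. The states $i^*,1,2$ are as in Section 5, with the present $\varepsilon$. The remaining actions are as follows, where $H$ is a large constant.

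- The state $\omega_t$ has one action $z_t$. It costs $H^{K-t}$ and stays at $\omega_t$ with probability $1-\gamma$.
- The state $o$ has actions $u_1,\dots,u_K$ with zero costs. The action $u_l$ leads to $\omega_t$ with probability $P_{tl}$, and to each of the states $1,2$ with probability $8\varepsilon$.
- The state $o$ also has actions $x_1,\dots,x_6$ with costs $c_1,\dots,c_6$. The action $x_l$ leads to $\omega_t$ with probability $K^{-1}\sum_{l'}P_{tl'}$, and to $j\in\{1,2\}$ with probability $\varepsilon(8-M_{jl})$.

All remaining probability goes to $i^*$. For each action at $o$, the listed probabilities are nonnegative, and their sum is at most
$$\theta\gamma(1+K\lambda)+24\varepsilon\le\theta\gamma+25\varepsilon=1-\gamma.$$
Thus Assumption 1 holds.

Write $U_l=u_l+(x_1+\dots+x_6)/K$ for $l\le K$, and $U_{K+1}=0$. The balance equations are equivalent to
$$\sum_{l=1}^KU_l=0,\qquad z_t=\theta(U_t-\lambda U_{t+1})\quad(1\le t\le K),\qquad s=-\varepsilon Mx.\tag{11}$$
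Number the variables $z_t$ first, then those in (10), and then the rest. At every basis containing $x_*$, all other variables again have value zero. The entries do not depend on $H$.

*The first $K-1$ pivots.* Let
$$B_t=\{x_*,s_1,s_2,u_1,\dots,u_t,z_t,\dots,z_K\}.$$
Start from the policy basis $B_1$. We show that, for large $H$, the method moves from $B_t$ to $B_{t+1}$ whenever $t<K$.

Put $a_t=(1+\lambda+\dots+\lambda^{t-1})^{-1}$. At $B_t$, increase $u_l$ for some $l>t$. Since $z_1,\dots,z_{t-1}$ remain zero, (11) gives
$$d_{u_j}(u_l)=\lambda^{t-j}a_t\quad(j\le t),\qquad d_{z_t}(u_l)=\theta\big(a_t+\lambda\mathbf 1\{l=t+1\}\big).\tag{12}$$
Increasing one of $x_1,\dots,x_6$ increases each of $U_{t+1},\dots,U_K$ at the rate $1/K$. By linearity,
$$d_{z_t}(x_l)=\theta\big((K-t)a_t+\lambda\big)/K<\theta(a_t+\lambda).$$
For each of these nonbasic variables $e$, as $H\to\infty$,
$$\bar c(e)=-d_{z_t}(e)H^{K-t}+O(H^{K-t-1}).$$
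The other nonbasic variables are $z_j$ with $j<t$, and $\bar c(z_j)=H^{K-j}+O(H^{K-t})>0$. Hence Dantzig's rule selects $u_{t+1}$.

By (11), the entries of $s_1,s_2,z_{t+1},\dots,z_K$ are nonpositive for this choice. The eligible variables are thus $u_1,\dots,u_t$, whose entries are at most $a_t$ by (12), and $z_t$, whose entry is $\theta(a_t+\lambda)$. The variable $z_t$ passes the threshold and has the least index, so it leaves. If $\theta=1$, its entry is strictly the largest.

*The cycle.* Consider a basis consisting of $x_*,u_1,\dots,u_K,z_K$ and a pair $J$ from Table 1. The basis $B_K$ is the one for the first line. All basic costs are now independent of $H$, so $\bar c(z_t)=H^{K-t}+O(1)>0$ for $t<K$ and large $H$.

When $z_1=\dots=z_{K-1}=0$, equations (11) imply $U_1=\dots=U_K=0$. They therefore reduce to
$$z_K=0,\qquad u_l=-(x_1+\dots+x_6)/K,\qquad s=-\varepsilon Mx.$$
Thus the reduced costs of $x$ and $s$ are given by (5), and the entering variables and the entries on $J$ are those of Table 1.

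The entry of $z_K$ is zero. The entry of each $u_l$ is $1/K$ in the first line, $8.8/K$ in the second, and alternately $-2/K$ and $8.4/K$ afterwards. All these numbers are less than $0.4\varepsilon$, whereas each pivot element in Table 1 is at least $0.4\varepsilon$. The indicated leaving variable therefore has both the least index and the strictly largest entry among all eligible variables.

Only finitely many conditions have been imposed on $H$. For $H$ satisfying them, the method reaches $B_K$ and then follows Table 1 forever. For $\theta=1$, no choice depends on the numbering. Lemma 5 makes the vertex nonoptimal and preserves the run. $\square$
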